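# Sharp Budgets for Pseudo-Marginal MCMC with Scrambled-Net Loss Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal samplers for generalised Bayesian inference exponentiate a loss estimate multiplied by a learning rate of order $n$. With scrambled digital nets and a smooth loss, about $n^{2/3}$ points per proposal keep the variance of the exponent bounded. We ask how many points are needed to keep the chain moving. The answer depends on the scramble. Linear matrix scrambling needs order $n/\log n$ points in every dimension. Nested uniform scrambling needs order $n^{s/(s+1)}$ when the highest interaction among the simulation inputs has order $s\ge3$. Above a constant multiple of these budgets, the acceptance rate and target approach those of the exact sampler. Below another constant multiple, the stationary acceptance rate tends to zero for every proposal, with or without Bessel debiasing, even if the variance vanishes. The proofs determine the exact order of the sub-exponential norm of the scrambled-net error. Drawing the scrambling matrices once, and refreshing only the digital shifts, lowers the budget to $n^{1/2}$ up to logarithmic factors.

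## 1 Introduction

Pseudo-marginal MCMC (Andrieu and Roberts, 2009) replaces an unnormalised density by a random weight, which is retained until the next accepted move. In generalised Bayesian inference (Bissiri et al., 2016) with a simulated loss, the intended target is

$$
\pi_n(\theta)\propto e^{-\beta_n\ell_n(\theta)}\pi_0(\theta),\qquad \ell_n(\theta)=\int_{[0,1]^d}L_n(\theta,x)\,dx, \tag{1}
$$

where typically $\beta_n\asymp n$. The number $M$ of integrand evaluations per proposal is usually chosen to make the log-weight variance of order one (Doucet et al., 2015).

Lu, Lee and Nicholls (2026), henceforth LLN, estimate the loss from $K$ independently scrambled Sobol blocks and multiply the weight by a Bessel factor. They call this Sign-Corrected Bessel Debiasing (SCBD). For smooth integrands, their Theorem 2 bounds the loss-induced log-weight variance with $M\asymp n^{2/3}$, up to logarithms. Their Theorem 1 gives total-variation rates for the target, assuming that the standardised block error has a uniformly analytic cumulant generating function. They note that a variance bound does not by itself guarantee mixing.

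This leaves open what budget the sampler needs when the blocks are actual scrambled nets. The chain samples scrambles in proportion to their absolute weights, so the answer is governed by exponential moments of the quadrature error. A net of $B$ points has root mean square error of order at most about $B^{-3/2}$, but rare scrambles give an error of order $B^{-1}$. These receive weight $\exp(c\beta_n/B)$, which may outweigh their rarity.

There are three contributions. First, we find the exact order of the sub-exponential norm of the block error under the two standard scrambles. The analyticity assumption of LLN turns out to fail for their linearly scrambled blocks, and for nested blocks with a three-way interaction. Second, we obtain necessary and sufficient budgets that match up to constants. They apply to each smooth loss with a given interaction order and to every base-2 digital net with bounded quality parameter. Third, we show that freezing the scrambling matrices gives a sufficient budget well below $n^{2/3}$.

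Section 2 defines the blocks and the sampler. Section 3 gives the tail bounds. Section 4 derives the budgets and discusses related work, and Section 5 concludes. Proofs are in the appendices.

## 2 Scrambled Block Estimates of the Loss

### 2.1 Nets and scrambles

Fix $d\ge1$, $t\ge0$ and $K\ge2$, and let $B=2^m$ and $M=KB$. A digital $(t,m,d)$-net has points $x_b$, $b\in\mathbb F_2^m$. Binary digit $a$ of coordinate $j$ of $x_b$ is $\mathbf c_{j,a}\cdot b$. The vectors $\{\mathbf c_{j,a}:j\le d,\ a\le k_j\}$ are linearly independent whenever $|k|=\sum_jk_j\le m-t$. The first $2^m$ Sobol points have this form, with $t$ independent of $m$.

A scramble maps the digits of each point to

$$
y_{j,a}=x_{j,a}+\zeta_{j,a}(x_{j,1},\dots,x_{j,a-1})\pmod 2,\qquad a\ge1,
$$

where the $\zeta_{j,a}:\mathbb F_2^{a-1}\to\mathbb F_2$ are independent random maps. We consider three block rules.

- **Nested blocks** (Owen, 1995). Each $\zeta_{j,a}$ is uniform over all maps.
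- **LMS blocks** (Matoušek, 1998). Each $\zeta_{j,a}$ is uniform over affine maps. The linear parts form the linear matrix scramble, and the constants form the digital shift. LLN use this rule for their Sobol blocks.
- **Frozen blocks.** The LMS matrices are drawn once before the run. Only the shifts are redrawn for each block.

Under each rule the scrambled points $y_b$ are marginally uniform and still form a $(t,m,d)$-net. The block error

$$
X=\frac1B\sum_bL_n(\theta,y_b)-\ell_n(\theta)
$$

is therefore centred. Each proposal uses $K$ fresh blocks, with errors $X_1,\dots,X_K$, mean $\bar X$ and sample variance $S^2$.

### 2.2 Weights and the sampler

Write $\beta=\beta_n$. The estimated Gibbs weight divided by the exact one is $W=e^{-\beta\bar X}F$. Here $F$ is any function of the block estimates satisfying

$$
|F|\le1,\qquad |1-F|\le\beta^2S^2. \tag{2}
$$

This covers the uncorrected weight $F=1$ and the plug-in factor $\exp\{-\beta^2S^2/(2K)\}$, of the type used by Quiroz et al. (2019). It also covers the Bessel factor of LLN, whose spherical representation is

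$$
F=\mathbb E_U\cos(zU_1),\qquad z^2=\beta^2(K-1)S^2/K, \tag{3}
$$

with $U$ uniform on the unit sphere of $\mathbb R^{K-1}$.

The sampler is pseudo-marginal Metropolis–Hastings with weights $|W|$, and posterior averages are reweighted by the sign of $W$. Put $w(\theta)=\mathbb EW$ and $C_n^{\rm abs}=\mathbb E_{\pi_n}\mathbb E|W|$. The sign-corrected target and the stationary mean sign are

$$
\pi_{n,M}=\frac{w\,\pi_n}{\mathbb E_{\pi_n}w},\qquad R_n=\frac{\mathbb E_{\pi_n}w}{C_n^{\rm abs}}.
$$

The proposal density $q$ is arbitrary and may depend on $n$. Let $\Gamma=\pi_n(\theta)q(\theta'\mid\theta)$ and $\Gamma'=\pi_n(\theta')q(\theta\mid\theta')$. The stationary acceptance rates of the sampler and of exact Metropolis–Hastings are

$$
\mathrm{Acc}_n=\frac1{C_n^{\rm abs}}\iint\mathbb E\min(\Gamma|W|,\Gamma'|W'|)\,d\theta\,d\theta',\qquad
\mathrm{Acc}^0_n=\iint\min(\Gamma,\Gamma')\,d\theta\,d\theta', \tag{4}
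$$

where $W$ and $W'$ are independent weights at $\theta$ and $\theta'$.

### 2.3 Regularity

Let $\|f\|_{(r)}$ be the largest supremum norm of the derivatives $\partial^\alpha f$, $0\ne\alpha\in\{0,\dots,r\}^d$, all assumed continuous. For $u\subseteq\{1,\dots,d\}$, let $\partial^u$ differentiate once in each $x_j$ with $j\in u$.

**Assumption 1 (Smoothness).** $\|L_n(\theta,\cdot)\|_{(2)}\le A$ for all $n$ and $\theta$.

**Assumption 2 (Interaction order).** There are $s\in\{1,\dots,d\}$ and $a_0>0$ such that, for all $n$, $\partial^uL_n\equiv0$ whenever $|u|>s$, and $\pi_n(\Theta_n)\ge a_0$, where

$$
\Theta_n=\Big\{\theta:\max_{|u|=s}\|\partial^uL_n(\theta,\cdot)\|_{L^2}\ge a_0\Big\}.
$$

Every nonconstant smooth integrand has an interaction order, and generically it is $d$. The assumption asks that the top-order interaction not disappear as $n$ grows.

Throughout, $c$ and $C$ denote positive constants depending only on $d,t,K,A$ and $a_0$. All bounds hold for sufficiently large $B$.

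## 3 Tails of the Block Error

Nested and LMS blocks both satisfy

$$
\mathbb EX^2\le CB^{-3}m^{d-1},\qquad |X|\le\Delta_B:=Cm^{d-1}/B. \tag{5}
$$

These standard bounds (Owen, 1997, 2003) are rederived in Appendix A. The loss-induced log-weight variance is thus $O(\delta_n)$, where

$$
\delta_n=\beta_n^2B^{-3}m^{d-1}.
$$

The two scrambles differ in their tails. Define

$$
H_B=\begin{cases}\log B,&\text{for LMS blocks with any }s\ge1,\\ B^{1/s},&\text{for nested blocks with }s\ge3.\end{cases}
$$

**Theorem 1 (Exact sub-exponential scale).** *Under Assumptions 1 and 2, in both cases above, there is a constant $c_1>0$ such that*

$$
\mathbb E\exp(cBH_B|X|)\le2\quad\text{for all }\theta, \tag{6}
$$

$$
\mathbb P(X\le-c_1/B)\ge e^{-CH_B}\quad\text{for all }\theta\in\Theta_n. \tag{7}
$$

*In particular, $\inf\{\sigma>0:\mathbb Ee^{|X|/\sigma}\le2\}\asymp1/(BH_B)$ on $\Theta_n$.*

*Proof.* See Appendix A. For (7), a linear relation among the generating vectors lets us bias all $B$ points at once by prescribing only $O(H_B)$ random bits. For (6), the nested case uses a martingale inequality in the two finest coordinates of each Haar level. The LMS case uses the net property to show that each matrix row controls only a bounded number of large error terms. ∎

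Assumption B.1 of LLN implies that $\mathbb E\exp\{-\eta X/(\operatorname{Var}X)^{1/2}\}$ is bounded in $B$ for some $\eta>0$. By (5) and (7), on $\Theta_n$ this expectation is at least

$$
\exp\{c\eta B^{1/2}m^{-(d-1)/2}-CH_B\}\longrightarrow\infty.
$$

Their Theorem 1(b) therefore does not apply to these blocks.

## 4 Acceptance, Accuracy, and Budgets

### 4.1 Budget controlling acceptance

**Theorem 2 (Sharp budgets).** *Suppose Assumptions 1 and 2 hold, $F$ satisfies (2), and $B=B_n\to\infty$. There are constants $0<c_*<C_*$ such that (a) and (b) hold in both cases of Theorem 1.*

*(a) If $\beta_n\le c_*BH_B$, then $\delta_n\to0$. With $\varepsilon_n=\delta_n$ for nested blocks and $\varepsilon_n=\delta_n^{2/3}$ for LMS blocks,*

$$
|\mathrm{Acc}_n-\mathrm{Acc}_n^0|=O(\varepsilon_n^{1/2}),\qquad 1-R_n=O(\varepsilon_n),\qquad \|\pi_{n,M}-\pi_n\|_{\rm TV}=O(\varepsilon_n).
$$

*For nested blocks with the Bessel factor, the last bound improves to $O(\delta_n^{3/2})$.*

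*(b) If $\beta_n\ge C_*BH_B$, then for every proposal*

$$
\mathrm{Acc}_n\le Ce^{-cH_B}\longrightarrow0.
$$

*(c) For nested blocks with $s\le2$, the bounds in (a) hold whenever $\delta_n\to0$.*

*When $\beta_n\asymp n$, the threshold between (a) and (b) is $M\asymp n/\log n$ for LMS blocks and $M\asymp n^{s/(s+1)}$ for nested blocks.*

The proof is given in Appendix B.1.

For nested blocks above the threshold, the theorem gives the rates of LLN without their analyticity assumption. Now take $M$ much larger than $n^{2/3}(\log n)^{(d-1)/3}$ but below the threshold. Then $\delta_n\to0$, so a fresh weight tends to one in probability. A pilot screen of variances and signs, with a fixed number of replicates, is passed with probability tending to one. The stationary acceptance rate nevertheless tends to zero.

### 4.2 Finite runs and other corrections

For LMS blocks the collapse occurs in polynomial time, even from an exact posterior draw.

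**Proposition 1 (Sticking in finite runs).** *Take LMS blocks in Theorem 2(b), with $\beta_n\asymp n$, $\delta_n\to0$ and $\pi_n(\Theta_n)=1$. Start from $\theta\sim\pi_n$ with fresh scrambles. If $T_n\ge n^C$, the expected fraction of accepted moves in the first $T_n$ iterations tends to zero. For $F=1$ it suffices that $T_n/(Bm^{d-1})\to\infty$.*

For nested blocks, the proof of Theorem 2(a) uses only a bound on $\|L_n(\theta,\cdot)\|_{(1)}$ and holds for every such loss with $s=d\ge3$. Over this class, no other correction or choice of points improves the resulting budget $n^{d/(d+1)}$.

**Proposition 2 (A barrier for all corrections).** *Apply independent nested scrambles to $K$ arbitrary sets of $B$ points. Let $\widehat Z$ be any real, possibly randomised, function of the scrambled points and the values of $f$ at them. Suppose $\mathbb E|\widehat Z|\ge1/2$ when $f\equiv0$. Then some smooth $f$ with $\|f\|_{(1)}\le1$ satisfies*

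$$
\mathbb E|\widehat Z|\ge\tfrac12\exp(c\beta/B-CB^{1/d})\,e^{-\beta\int f}.
$$

Thus, once $\beta$ exceeds a large multiple of $B^{1+1/d}$, either the relative bias is exponentially large or the weighted sign $\mathbb E\widehat Z/\mathbb E|\widehat Z|$ is exponentially small. Both propositions are proved in Appendix B.

### 4.3 Freezing the scrambling matrices

The LMS chain sticks because it keeps drawing matrices until it finds a bad one, which it then retains. Freezing the matrices prevents this.

**Theorem 3 (Frozen blocks).** *Suppose Assumption 1 holds, $F$ satisfies (2), $B_n\to\infty$, and*

$$
\gamma_n=\beta_nB^{-2}m^{2(d-1)}\longrightarrow0.
$$

*Fix $\epsilon>0$. With probability at least $1-\epsilon$ over the frozen matrices, $|W-1|=O(\gamma_n)$ for every $\theta$ and all shifts. All weights are then positive, and every acceptance probability is within a factor $1+O(\gamma_n)$ of the exact one. Moreover, $\|\pi_{n,M}-\pi_n\|_{\rm TV}=O(\gamma_n^2)$, which improves to $O(\gamma_n^3)$ with the Bessel factor. The implied constants may depend on $\epsilon$.*

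The proof is given in Appendix B.4. Table 1 collects the results.

| Block rule | Budget $M$ | Status |
|---|---|---|
| LMS | order $n/\log n$ | necessary and sufficient |
| Nested, $s\ge3$ | order $n^{s/(s+1)}$ | necessary and sufficient |
| Nested, $s\le2$ | $\gg n^{2/3}(\log n)^{(d-1)/3}$ | sufficient |
| Frozen | $\gg n^{1/2}(\log n)^{d-1}$ | sufficient |

*Table 1. Budgets that preserve the exact acceptance rate when $\beta_n\asymp n$.*

### 4.4 Related work on scrambled nets and pseudo-marginal tuning

Tran et al. (2016) used Matoušek's scramble in a pseudo-marginal sampler before LLN, also motivated by its variance rate. It is well understood that the upper tail of the weights affects mixing (Andrieu and Vihola, 2015), and Sherlock (2024) shows that tuning by log-weight variance can fail. Theorem 2 locates this failure for scrambled nets, where each weight is bounded and the loss is smooth.

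Loh (2003) proves a central limit theorem for nested scrambling with $t=0$, which does not control exponential moments. The closest precedent for Theorem 1 is Pan and Owen (2023). They identify an LMS event of probability about $1/B$ that causes an error of order $1/B$, and this makes the kurtosis diverge (Pan and Owen, 2025). The LMS case of (7) is a version of their observation. To our knowledge, the matching bound (6), both nested bounds and the resulting thresholds are new.

The quadrature estimate behind Theorem 3 is not new in substance. That most linear scrambles have higher-order accuracy underlies the median rules of Pan and Owen (2024) and Goda et al. (2024), and we follow the counting argument of the former. Shifted higher-order nets (Dick, 2008) could serve the same purpose. The point here is that redrawing the matrices raises the budget exponent from at most $1/2$ to $1$.

Proposition 2 combines Bakhvalov's (1959) fooling functions with a count of random bits, an idea used for integration by Heinrich et al. (2004).

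## 5 Discussion

For scrambled nets, the budget is set by the number of random bits needed to bias a whole block. This number has order $\log B$ for linear scrambling and $B^{1/s}$ for nested scrambling. Bessel debiasing improves the target above the threshold but does not change the order of the threshold. For smooth losses, the results favour drawing the matrices once and refreshing only the shifts.

The results are asymptotic, with $d$ and $K$ fixed and infinite digit precision. They do not contradict the finite-budget experiments of LLN, and they do not cover nonsmooth integrands or correlated auxiliary updates. For nested blocks the harmful scrambles are very rare, so short runs may show no difficulty. Finally, Theorem 2(b) concerns movement of the chain. It does not assert that the $\theta$-marginal is inaccurate below the threshold.

## Appendix A: Proof of Theorem 1

Fix $\theta$ and write $f=L_n(\theta,\cdot)$.

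### A.1 Haar expansion

For $0\ne k\in\mathbb N_0^d$, let $u(k)=\{j:k_j>0\}$. Let $\mathcal R_k$ be the set of boxes $R=\prod_{j\in u(k)}I_j$, where $I_j$ is a dyadic interval of length $2^{1-k_j}$. There are at most $2^{|k|}$ such boxes. Put $h_R(y)=\prod_{j\in u(k)}h_{I_j}(y_j)$, where $h_I$ is $+1$ on the left half of $I$, $-1$ on the right half and zero elsewhere. Then

$$
f=\int f+\sum_{k\ne0}\sum_{R\in\mathcal R_k}f_Rh_R .
$$

Integrating by parts in the coordinates $u(k)$ gives $|f_R|\le A2^{-|k|}$, and $f_R=0$ if $|u(k)|>s$. In particular, the series converges uniformly.

A dyadic box of volume $\upsilon$ contains exactly $B\upsilon$ scrambled points if $\upsilon\ge2^t/B$, and at most $2^t$ otherwise. Hence $N_R=\sum_bh_R(y_b)$ vanishes for $|k|\le m-t$, and $|N_R|\le2^{t+d}$ for all other $k$. Thus

$$
X=\sum_{|k|>m-t}X^{(k)},\qquad X^{(k)}=\frac1B\sum_{R\in\mathcal R_k}f_RN_R. \tag{A.1}
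$$

Since $|X^{(k)}|\le A2^{-|k|}$, the second bound in (5) follows.

### A.2 Upper bound for nested blocks

We use Theorem 2.1 of Rio (2009): martingale differences $D_i$ satisfy $\|\sum D_i\|_p^2\le(p-1)\sum\|D_i\|_p^2$ for $p\ge2$.

**Lemma A.1.** *Let $v\subseteq\{1,\dots,d\}$. For finitely many distinct dyadic boxes $R=\prod_{j\in v}I_j$, let $Y_R=\sum_bh_R(y_b)g_R(y_b)$, where $g_R$ is bounded and does not depend on the coordinates in $v$. Under nested scrambling, for $p\ge2$,*

$$
\Big\|\sum_RY_R\Big\|_p^2\le p^{|v|}\sum_R\|Y_R\|_p^2.
$$

*Proof.* Fix $j\in v$ and a dyadic interval $I$ of length $2^{1-a}$. Exactly one input prefix of length $a-1$ is sent to $I$, and the maps $\zeta_{j,a'}$, $a'<a$, determine which one. Let $\epsilon_I=(-1)^{\zeta_{j,a}}$, evaluated at that prefix.

List the intervals by decreasing length. The $\epsilon_I$ are independent fair signs, and the signs of the intervals longer than $I$ determine $\zeta_{j,a'}$ for $a'<a$. Also,

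$$
h_I(y_{b,j})=\epsilon_I(-1)^{x_{b,j,a}}\mathbf 1\{y_{b,j}\in I\}.
$$

So $\sum_{R:I_j=I}Y_R$ is $\epsilon_I$ times a variable determined by earlier signs and by the scrambles of the other coordinates. These sums are martingale differences. Apply Rio's inequality, and repeat within each sum for the remaining coordinates of $v$. ∎

For each $u$ with $|u|\le s$, apply the lemma with $v=u$ to the terms of (A.1) having $u(k)=u$. Uniform convergence justifies passing to the infinite sum. This gives

$$
\|X\|_p^2\le Cp^sB^{-2}\sum_{|k|>m-t}2^{-|k|}\le Cp^sB^{-3}m^{d-1},\qquad p\ge2. \tag{A.2}
$$

Now let $s\ge3$ and fix $k$ with $|u(k)|\le s$. Let $v$ index the two largest entries of $k$, or its single nonzero entry if there is only one. Put $r=\sum_{j\in v}k_j$. Group the terms of $X^{(k)}$ by their sides in the coordinates $v$. There are at most $2^r$ groups. Each involves at most $C(B2^{-r}+1)$ points, and each point contributes at most $A2^{-|k|}/B$ in absolute value. Lemma A.1 gives

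$$
\|X^{(k)}\|_p\le Cp\,2^{-|k|}\big(2^{-r/2}+2^{r/2}/B\big). \tag{A.3}
$$

Let $|k|=l$, and write the largest entry as $l/s+z$ with $z\ge0$. The second largest is at least $l/s-z/(s-1)$, so $r\ge2l/s+z/2$. On any $s$ coordinates containing $u(k)$, all entries lie between $l/s-(s-1)z$ and $l/s+z$. Hence at most $C(1+z)^s$ such vectors have excess at most $z$, and

$$
\sum_{|k|=l,\ |u(k)|\le s}2^{-r/2}\le C2^{-l/s}.
$$

Sum (A.3) over $|k|>m-t$, using $r\le|k|$ in its second term. We obtain

$$
\|X\|_p\le Cp\,\big(B^{-1-1/s}+B^{-3/2}m^{d-1}\big)\le Cp\,B^{-1-1/s}.
$$

Expanding the exponential proves (6) for nested blocks.

### A.3 Upper bound for LMS blocks

A Walsh index $\kappa=(\kappa_1,\dots,\kappa_d)$ is a list of finite subsets of $\mathbb N$. Put

$$
\mathrm{wal}_\kappa(x)=(-1)^{\sum_j\sum_{a\in\kappa_j}x_{j,a}},\qquad \hat f(\kappa)=\int f\,\mathrm{wal}_\kappa .
$$

Let $k_j$ and $k_j'$ be the largest and second largest elements of $\kappa_j$, taken to be zero when absent. We call $k$ the level of $\kappa$. For nonempty $\kappa$, Yoshiki's (2017) bound (see Pan and Owen, 2025, Theorem 1) gives

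$$
|\hat f(\kappa)|\le\|f\|_{(2)}\,2^{-|k|-|k'|}. \tag{A.4}
$$

At most $2^{|k'|}$ indices share given $k$ and $k'$, so the Walsh series converges absolutely.

The scrambled generating vectors $\tilde{\mathbf c}_{j,a}$ are independent, and $\tilde{\mathbf c}_{j,a}$ is uniform on $\mathbf c_{j,a}+\mathrm{span}\{\mathbf c_{j,i}:i<a\}$. Let $D$ be the set of nonempty $\kappa$ with $\sum_j\sum_{a\in\kappa_j}\tilde{\mathbf c}_{j,a}=0$. Then

$$
X=\sum_{\kappa\in D}\hat f(\kappa)\,\mathrm{wal}_\kappa(\text{shift}). \tag{A.5}
$$

The symmetric difference of two distinct members of $D$ lies in $D$. By the net property, every member has $|k|>m-t$, and at most $2^{|k|-m+t}$ members have level $k$.

For $|k|>m-t$, the sum defining $D$ is uniform on a coset of $\mathrm{span}\{\mathbf c_{j,a}:a<k_j\}$, which has dimension at least $m-t-d$. So, as in Pan and Owen (2024, Corollary 1),

$$
\mathbb P(\kappa\in D)\le2^{t+d}/B. \tag{A.6}
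$$

The terms of (A.5) are orthogonal given the matrices. Thus (A.4) and (A.6) give $\mathbb EX^2\le CB^{-1}\sum_{|k|>m-t}4^{-|k|}$, which is the variance bound in (5).

*Step 1: reduction to a small index set.* Put $r=m/(8d)$, with $m$ large enough that $r\ge\max(t,1)$. Define

$$
\mathcal K=\{\kappa:m-t<|k|\le m+r,\ |k'|\le r\},\qquad |\mathcal K|\le Cm^{2d}2^r\le2^{2r}.
$$

By (A.4), the indices with $|k|>m+r$ contribute at most

$$
A\sum_{|k|>m+r}2^{-|k|}\prod_j(k_j+1)\le Cm^{2d}2^{-m-r}
$$

to $|X|$. At each level with $|k|\le m+r$, the members of $D$ with $|k'|>r$ contribute at most $2^{|k|-m+t}A2^{-|k|-r}$. There are $O(m^d)$ such levels. Each member of $\mathcal K\cap D$ contributes at most $A2^t/B$. Therefore

$$
B|X|\le C|\mathcal K\cap D|+1/m. \tag{A.7}
$$

*Step 2: one row controls few indices.* Every $\kappa\in\mathcal K$ has some $k_j>(m-t)/d\ge7r$. For $7r\le a\le2m$, let $\mathcal K_{j,a}=\{\kappa\in\mathcal K:k_j=a\}$.

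Take two distinct members of $\mathcal K_{j,a}\cap D$, with levels $k$ and $l$. Their symmetric difference lies in $D$. Its $j$th level is at most $r$, because the element $a$ cancels. Hence

$$
m-t<r+\sum_{i\ne j}\max(k_i,l_i)\le r+(m+r-a)+\|k-l\|_1 .
$$

It follows that $\|k-l\|_1>4r=m/(2d)$. A subset of $[0,2m]^d$ with this separation has size bounded in terms of $d$ alone. So $|\mathcal K\cap D|\le C\sum_jY_j$, where $Y_j$ counts the values of $a$ for which $\mathcal K_{j,a}$ meets $D$.

*Step 3: exposing the rows.* Fix $j$, condition on the other coordinates, and reveal $\tilde{\mathbf c}_{j,1},\tilde{\mathbf c}_{j,2},\dots$ in turn. Given the past, each $\kappa\in\mathcal K_{j,a}$ lies in $D$ for at most one value of $\tilde{\mathbf c}_{j,a}$. That vector is uniform on a coset of dimension at least $\min(a-1,m-t)\ge6r$. Thus $\mathcal K_{j,a}$ meets $D$ with conditional probability at most $2^{-4r}$, and

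$$
\mathbb E\,2^{2rY_j}\le(1+2^{-2r})^{2m}\le2.
$$

Hölder's inequality over $j$ and (A.7) give $\mathbb E\exp(cmB|X|)\le C$. Decreasing $c$ and applying Jensen's inequality proves (6) for LMS blocks.

### A.4 Lower bound for both scrambles

Let $\theta\in\Theta_n$. Choose $u$ with $|u|=s$ such that $\psi=\partial^uf$ has $\|\psi\|_{L^2}\ge a_0$. The function $\psi$ depends only on the coordinates in $u$, and its Lipschitz constant is at most $C$. For a constant $l_0$, averaging $\psi$ over dyadic cubes of side $2^{-l_0}$ therefore changes it by at most $a_0/2$. By Parseval's identity, some index $\eta$ supported on $u$, with every $\eta_j\subseteq\{1,\dots,l_0\}$, has $|\hat\psi(\eta)|\ge c$.

*Step 1: a balanced relation.* The vectors $\mathbf c_{j,a}$ with $j\in u$ and $a\le\lfloor m/s\rfloor+1$ number more than $m$, so they are linearly dependent. A relation among them gives a nonempty index $\kappa^0$ with $\mathrm{wal}_{\kappa^0}(x_b)=1$ for all $b$. Its level $k$ satisfies $m-t<|k|\le m+s$, and hence

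$$
m/s-t-s\le k_j\le m/s+1\qquad(j\in u).
$$

In particular, $k_j>l_0$ for large $m$. Set $\kappa_j=\eta_j\cup\{k_j\}$ for $j\in u$, and $\kappa_j=\varnothing$ otherwise.

*Step 2: a large coefficient.* Let $\tau_a$ be the integral from $0$ of the function equal to $(-1)$ raised to the $a$th binary digit. This is a triangular wave with period $2^{1-a}$ and mean $2^{-a-1}$, and it vanishes at the ends of each period. Integrating by parts on each period and using the Lipschitz bound,

$$
\hat f(\kappa)=(-1)^s\int\psi\,\mathrm{wal}_\eta\prod_{j\in u}\tau_{k_j}(x_j)\,dx=(-1)^s2^{-|k|-s}\{\hat\psi(\eta)+O(B^{-1/s})\}.
$$

Thus $|\hat f(\kappa)|\ge2c_1/B$ for a constant $c_1>0$.

*Step 3: a biasing event.* For $\rho\in\{\pm1\}^u$, let $\mathcal E_\rho$ be the event that

$$
\mathrm{wal}_{\kappa_j}(y_j)=\rho_j\,\mathrm{wal}_{\kappa^0_j}(x_j)
$$

for every $j\in u$ and every input digit string $x_j$, where $y_j$ is its scrambled image.

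The digit $x_{j,k_j}$ cancels from the two sides. So $\mathcal E_\rho$ prescribes each $\zeta_{j,k_j}$ in terms of the maps $\zeta_{j,a}$ with $a\le l_0$. The prescribed map is affine when those maps are. Conditionally on all the other maps, $\mathcal E_\rho$ has probability

$$
\prod_{j\in u}2^{-2^{k_j-1}}\ge2^{-sB^{1/s}}\quad\text{(nested)},\qquad \prod_{j\in u}2^{-k_j}\ge2^{-s}/B\quad\text{(LMS)}. \tag{A.8}
$$

These probabilities are constants, so the other maps keep their law given $\mathcal E_\rho$. All digits of $y_b$ outside the positions $(j,k_j)$, $j\in u$, therefore remain independent and fair. The remaining digits are fixed by the constraints. Hence $y_b$ has conditional density

$$
\prod_{j\in u}\{1+\rho_j\,\mathrm{wal}_{\kappa_j^0}(x_{b,j})\,\mathrm{wal}_{\kappa_j}(y_j)\}.
$$

Let $\sigma=-\operatorname{sign}\hat f(\kappa)$. Let $\mathcal E$ be the union of the disjoint, equally likely events $\mathcal E_\rho$ with $\prod_j\rho_j=\sigma$. Averaging over these $\rho$ removes all terms of the expanded product except the empty and full ones. Since $\mathrm{wal}_{\kappa^0}(x_b)=1$, every $y_b$ has density $1+\sigma\,\mathrm{wal}_\kappa$ given $\mathcal E$. Consequently

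$$
\mathbb E(X\mid\mathcal E)=-|\hat f(\kappa)|\le-2c_1/B.
$$

As $X\ge-\Delta_B$, this forces

$$
\mathbb P(X\le-c_1/B\mid\mathcal E)\ge c_1/(B\Delta_B)\ge cm^{1-d}. \tag{A.9}
$$

Equations (A.8) and (A.9) prove (7). ∎

## Appendix B: Proofs of the results in Section 4

### B.1 Proof of Theorem 2

*Parts (a) and (c).* Let $V=\beta\max_i|X_i|$, so that $\beta^2S^2\le2V^2$. By (2),

$$
|W-1+\beta\bar X|\le3V^2e^V,\qquad |W-1|\le4Ve^{2V}. \tag{B.1}
$$

Since $\mathbb E\bar X=0$,

$$
|w-1|+\mathbb E(W-1)^2\le C\,\mathbb E(V^2e^{4V}). \tag{B.2}
$$

For the Bessel factor, (3) gives $F=1-\beta^2S^2/(2K)+O(V^4)$. Hence

$$
W=1-\beta\bar X+\tfrac12\beta^2(\bar X^2-S^2/K)+O(V^3e^V).
$$

Both middle terms have mean zero, so in this case

$$
|w-1|\le C\,\mathbb E(V^3e^V). \tag{B.3}
$$

In case (a), $\delta_n\le c_*^2H_B^2m^{d-1}/B\to0$, and (6) gives $\mathbb Ee^{13V}\le2K$ if $c_*$ is small. In case (c), (A.2) gives $\|\beta X\|_p\le Cp\,\delta_n^{1/2}$, so the same exponential bound holds eventually.

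For nested blocks, Cauchy–Schwarz and (A.2), with $p=4$ and $p=6$, bound (B.2) by $C\delta_n$ and (B.3) by $C\delta_n^{3/2}$. For LMS blocks, Hölder's inequality and (5) give

$$
\mathbb E(V^2e^{4V})\le(\mathbb EV^2)^{2/3}(\mathbb Ee^{13V})^{1/3}\le C\delta_n^{2/3}.
$$

These bounds are uniform in $\theta$, which gives the total-variation statements. The inequality $|W|-W\le(W-1)^2$ gives the bound on $R_n$ and shows that $C_n^{\rm abs}=1+O(\varepsilon_n)$. The acceptance bound follows from (4) and

$$
\big|\min(\Gamma|W|,\Gamma'|W'|)-\min(\Gamma,\Gamma')\big|\le\Gamma|W-1|+\Gamma'|W'-1|.
$$

*Part (b).* Put $\lambda=\beta/B\ge C_*H_B$ and take $\theta\in\Theta_n$. Partition $[-\Delta_B,-c_1/B]$ into at most $1+\beta\Delta_B\le C\lambda m^{d-1}$ intervals of length at most $1/\beta$. By (7), one of them contains $X$ with probability at least $\lambda^{-1}e^{-CH_B}$.

If all $K$ errors fall in that interval, then $\beta^2S^2\le1/2$, and (2) gives $F\ge1/2$. Therefore

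$$
\mathbb P(W\ge w_*)\ge p_*,\qquad w_*=\tfrac12e^{c_1\lambda},\qquad p_*=\lambda^{-K}e^{-CH_B}. \tag{B.4}
$$

For $C_*$ large, $p_*w_*\ge e^{2c_1\lambda/3}$, so $C_n^{\rm abs}\ge a_0e^{2c_1\lambda/3}$.

Let $w_0=e^{c_1\lambda/3}$. Since $|F|\le1$, the event $|W'|>w_0$ requires a block error below $-c_1/(3B)$. By (6), it has probability at most $2Ke^{-cH_B}$ at every $\theta'$. Insert

$$
\min(\Gamma|W|,\Gamma'|W'|)\le\Gamma'w_0+\Gamma|W|\,\mathbf 1\{|W'|>w_0\}
$$

into (4). This gives

$$
\mathrm{Acc}_n\le w_0/C_n^{\rm abs}+2Ke^{-cH_B}\le Ce^{-cH_B}.\qquad∎
$$

### B.2 Proof of Proposition 1

Let $\mu$ be the law of a state with $\theta\sim\pi_n$ and fresh scrambles. The transition kernel $P$ is reversible for the finite measure $|W|\mu$. Norms and inner products refer to that measure.

Put $G=\{1/2\le W\le2\}$ and $G_*=\{W\ge w_*\}$. By (B.1) and Chebyshev's inequality, a fresh state lies outside $G$ with probability $O(\delta_n)$, uniformly in $\theta$. Each proposed state is an endpoint of at most two accepted moves. Starting outside $G$, and moves with an endpoint outside $G$, therefore contribute $O(\delta_n)$ to the expected fraction of accepted moves. It remains to bound moves within $G$ for runs started in $G$.

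The restriction of $\mu$ to $G$ has density $\phi_0=\mathbf 1_G/W$ with respect to $|W|\mu$, and $\|\phi_0\|^2\le2$. With $T=T_n$, the average $\phi=T^{-1}\sum_{i<T}P^i\phi_0$ satisfies

$$
\|\phi\|^2\le2,\qquad\langle\phi,(I-P)\phi\rangle=T^{-1}\langle\phi,\phi_0-P^T\phi_0\rangle\le2/T.
$$

Consider pairs of states with independent fresh scrambles. On these pairs, let $Q$ have density $\min(\Gamma|W|,\Gamma'|W'|)$ and let $\Lambda$ have density $\min(\Gamma,\Gamma')$. Both marginals of $\Lambda$ are at most $\mu$. Also $Q\ge\Lambda/2$ on $G\times G_*$, and $Q\le2\Lambda$ on $G\times G$.

Write $\phi$ and $\phi'$ for the values at the first and second states. Since $Q$ is symmetric and $\langle\phi,(I-P)\phi\rangle=\frac12\int(\phi-\phi')^2dQ$,

$$
\int_{G\times G_*}(\phi-\phi')^2d\Lambda\le\frac4T,\qquad \int_{G\times G_*}\phi'^2d\Lambda\le\int_{G_*}\phi^2d\mu\le\frac2{w_*}.
$$

Combining these bounds with (B.4) gives

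$$
p_*\int\mathbf 1_G\,\phi^2\,d\Lambda\le\int_{G\times G_*}\phi^2\,d\Lambda\le\frac8T+\frac4{w_*}.
$$

By Cauchy–Schwarz, the remaining expected fraction of accepted moves is

$$
\int_{G\times G}\phi\,dQ\le2\Big(\frac8{p_*T}+\frac4{p_*w_*}\Big)^{1/2}.
$$

We have $p_*w_*\to\infty$, and for LMS blocks $1/p_*$ is at most a power of $n$. This proves the first claim.

For $F=1$, use instead the event that $X_1\le-c_1/B$ and $|X_i|\le c_1/(2KB)$ for all $i\ge2$. By (5), (A.8) and (A.9), we may take $p_*=cm^{1-d}/B$ and $w_*=e^{c_1\lambda/(2K)}$. Again $p_*w_*\to\infty$, provided $C_*$ was chosen large enough. ∎

### B.3 Proof of Proposition 2

Let $l$ be the least integer with $2^{ld}\ge2M$. Let $\omega$ list the maps $\zeta_{j,a}$, $a\le l$, of all $K$ scrambles. It takes at most $2^{Kd2^l}\le\exp(CB^{1/d})$ values. So, when $f\equiv0$, some value $\omega_0$ satisfies

$$
\mathbb E\big(|\widehat Z|\,\mathbf 1\{\omega=\omega_0\}\big)\ge\tfrac12\exp(-CB^{1/d}). \tag{B.5}
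$$

The value $\omega_0$ determines which dyadic cubes of side $2^{-l}$ contain a point. At least half of these cubes are empty. Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $|\varphi'|\le1$. On each empty cube, with lower corner $z$, put

$$
f(x)=2^{-ld}\prod_j\varphi\{2^l(x_j-z_j)\},
$$

and put $f=0$ elsewhere. Then $\|f\|_{(1)}\le1$ and $\int f\ge c/B$.

On $\{\omega=\omega_0\}$ all observed values of $f$ are zero, so (B.5) also holds for this $f$. Multiplying by $e^{\beta\int f}\ge e^{c\beta/B}$ gives the result. ∎

### B.4 Proof of Theorem 3

By (A.4) and (A.5), $|X|\le A\Omega$ for every $\theta$ and every shift, where

$$
\Omega=\sum_{\kappa\in D}2^{-|k|-|k'|}
$$

depends only on the matrices.

In one coordinate, the number of sets with $k_j+k_j'=l\ge1$ is $2^{\lfloor(l-1)/2\rfloor}$. Hence at most $(l+1)^{d-1}2^{l/2}$ indices have $|k|+|k'|=l$. For $1\le r\le2m$, (A.6) gives

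$$
\mathbb P(\Omega>2^{-r})\le\mathbb E\min(1,2^r\Omega)\le\frac CB\sum_{l\ge1}(l+1)^{d-1}2^{l/2}\min(1,2^{r-l})\le\frac{Cm^{d-1}2^{r/2}}B .
$$

Choose $2^{r/2}=c\epsilon B/m^{d-1}$. With probability at least $1-\epsilon$, we then have $V\le C\epsilon^{-2}\gamma_n$ for every $\theta$ and all shifts.

Given the matrices, the blocks are independent, identically distributed and centred. Thus (B.1) gives the bound on $W$, and hence the claims about signs and acceptance probabilities. Equations (B.2) and (B.3) give the two total-variation rates. ∎
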